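Claude

*Autonomous unpublished manuscript*

*Research article*

# The hyperbolic smoothing Newton–Armijo method for finite minimax problems simulates polynomial space

**Abstract:** Smoothing methods solve a finite minimax problem by applying Newton's method to a sequence of smooth subproblems. This paper shows that, with Armijo backtracking and exact arithmetic, the Newton iteration on one hyperbolic smoothing subproblem can simulate any polynomial-space computation, even when every component function is affine. The instances have polynomial size, depend on the backtracking factor, and come with a prescribed starting point. It is therefore PSPACE-hard to decide whether the iteration reaches a given objective value within a given number of steps. The same holds for the exponential and softplus smoothing functions. Within a class of symmetric smoothing functions $\varphi$ with regular tails, we also prove that halving the smoothing parameter always costs polynomially many iterations on affine problems with bounded level sets if and only if $s^2\varphi''(s)$ decays no faster than a power of $1/\ln s$. The hyperbolic function violates this condition, and an explicit logarithmic correction of it satisfies it.

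**Keywords:** finite minimax problems; hyperbolic smoothing; Newton method; Armijo rule; PSPACE-hardness

**Mathematics Subject Classification:** 90C47, 90C60, 65K05

## 1. Introduction

We study the finite minimax problem

$$\min_{x\in\mathbb R^n} f(x):=\max_{i\in I}f_i(x),\qquad I=\{1,\dots,m\},\tag{1.1}$$

with affine components $f_i$. This case includes linear Chebyshev fitting and is solvable in polynomial time, so it is a basic test for any minimax algorithm.

A smoothing method replaces (1.1) by the minimization of

$$\Phi_\tau(x,t)=t+\tau\sum_{i\in I}\varphi\Big(\frac{f_i(x)-t}{\tau}\Big)\tag{1.2}$$

for decreasing values of $\tau>0$. Three classical choices of the kernel $\varphi$ are

$$\frac{s+\sqrt{1+s^2}}2,\qquad e^{s-1},\qquad \ln(1+e^s).\tag{1.3}$$

The first gives hyperbolic smoothing [1, 2]. The second gives the aggregate function [3–5] once $t$ is minimized out. The third is the softplus function [6]. Xiao and Yu [5] and Zhao and Tang [1] combined smoothing with Newton steps, Armijo backtracking and the truncation of components far below the maximum, and studied global and local convergence. Kernels are usually compared by their approximation error, for which the aggregate function is nearly optimal [7], or by their risk of overflow. Neither criterion says what the Newton iteration does before fast local convergence begins.

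Known upper bounds on this phase are of two kinds. Self-concordance gives polynomial bounds for logarithmic barriers [8], and for a smoothing Newton method applied to the optimality system of a conic program [9]. Without it, the bounds are not polynomial in the input length. This is so for inverse barriers [10], whose tails match the hyperbolic kernel, and for exponential and logistic losses [11]. Failures of Newton's method with line search on specially built functions appear in [11, 12]. Logarithmic barrier methods can need exponentially many iterations when the data have exponentially many bits [13].

For the simplex method, more is known than the existence of long runs. Some pivoting rules implicitly solve NP-hard and PSPACE-hard problems [14–16]. Online gradient descent does so too when it is fed a suitable periodic sequence of loss functions [17]. Newton's method on (1.2) has neither pivots nor a changing input, since it decreases one analytic, strictly convex function. We show that it nevertheless has the same computational power.

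The contributions are as follows.

- For each kernel in (1.3) and any fixed Armijo parameters, the iteration can simulate exponentially many steps of a bounded-degree Boolean network, using four Newton steps for each (Theorem 1). For the hyperbolic kernel, the run may start at the exact solution of the preceding subproblem. For rational Armijo parameters, three natural questions about the run are PSPACE-hard (Theorem 2).
- Among the regular kernels of Definition 2, we characterize those for which the iteration is polynomial (Theorem 4). Adding one bounded term to the hyperbolic kernel produces such a kernel.

The lower bounds assume exact arithmetic and untruncated Newton directions, and the instances depend on the backtracking factor. They make no claim about exact or Wolfe line searches, or about typical data.

Section 2 describes the method and the kernels. Section 3 constructs a recursion that serves as a clock. Section 4 embeds this clock and a memory in a minimax problem. Section 5 proves the simulation and hardness results, Section 6 characterizes the polynomial kernels, and Section 7 concludes.

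## 2. Preliminaries

We write $\|\cdot\|$ for the maximum norm, $w=(x,t)$, and $\Delta a(k)=a(k+1)-a(k)$. The letters $c,C$ denote positive constants that may change from line to line. They depend only on the kernel, the Armijo parameters and the number $\nu$ in Definition 3.

**Definition 1.** A *kernel* is a $C^\infty$ function $\varphi$ on $\mathbb R$ with $\varphi''>0$, $\varphi(s)\ge\max\{0,s\}$, and $\varphi(s)\to0$ as $s\to-\infty$.

Every kernel satisfies

$$\Phi_\tau(x,t)\ge t+\sum_{i\in I}\max\{0,f_i(x)-t\}\ge f(x).\tag{2.1}$$

In all problems below, the vectors $(\nabla f_i,-1)$ span $\mathbb R^{n+1}$, so $\nabla^2\Phi_\tau$ is positive definite.

**Algorithm 1** (Newton–Armijo inner iteration). Fix $\sigma,\beta\in(0,1)$, $\tau>0$ and $w_0$. For $k=0,1,\dots$:

1. Compute $h_k=-\nabla^2\Phi_\tau(w_k)^{-1}\nabla\Phi_\tau(w_k)$.
2. Find the largest $\alpha_k\in\{1,\beta,\beta^2,\dots\}$ such that
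$$\Phi_\tau(w_k+\alpha_kh_k)-\Phi_\tau(w_k)\le\sigma\alpha_k\langle\nabla\Phi_\tau(w_k),h_k\rangle.\tag{2.2}$$
3. Set $w_{k+1}=w_k+\alpha_kh_k$.

The algorithm is invariant under affine changes of variables. By convexity, the nonnegative step sizes satisfying (2.2) form an interval containing $0$. Rescaling the components reduces any $\tau$ to $\tau=1$.

Our construction uses the left tail of the kernel.

**Assumption 1.** There is a constant $C_0$ such that, for every sufficiently small $E>0$, there are $b=b(E)<0$ and $\ell=\ell(E)\ge1$ with $|b|\le C_0\ell\ln(1/E)$ for which $\psi_E(v)=\varphi(b+\ell v)/E$ has these properties:

(i) $\psi_E''(0)=\psi_E'''(0)=1$ and $\psi_E''(1)\ge1$;

(ii) $\psi_E''$ extends holomorphically to $\operatorname{Re}v<3/2$, where $|\psi_E''(v)|\le C_0(1+|\operatorname{Re}v|)^{-2}$.

We call $\psi_E$ a *profile*. Integration and Cauchy's estimates give

$$|\psi_E^{(j)}(v)|\le C\qquad(v\le5/4,\ 1\le j\le4).\tag{2.3}$$

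In particular, $\varphi'(b+5\ell/4)\le CE$, so $b+5\ell/4\to-\infty$ as $E\to0$.

**Definition 2.** A kernel is *regular* if:

(i) $\varphi(s)-\varphi(-s)=s$;

(ii) $\omega(s):=s^2\varphi''(s)$ is nonincreasing for large $s$;

(iii) $\varphi''$ extends to a zero-free holomorphic function on a right half-plane, and $s\varphi'''(s)/\varphi''(s)$ tends uniformly to a finite limit $-p$ as $\operatorname{Re}s\to\infty$.

For a regular kernel, $\varphi''$ is even, $p\ge2$, and

$$0<\varphi(s)-\max\{0,s\}\le\varphi(0),\qquad|\varphi'''(s)|\le\frac{C\varphi''(s)}{1+|s|}\qquad(s\in\mathbb R).\tag{2.4}$$

Also $\omega(s)\to0$, because $\int_0^\infty\omega(s)s^{-1}\,ds=\varphi(0)$. The hyperbolic kernel is regular, with $p=3$ and $\omega(s)\sim1/(2s)$.

**Proposition 1.** *Every regular kernel and every kernel in (1.3) satisfies Assumption 1. For the kernels in (1.3), $|b(E)|\le C/E$. For a regular kernel and large $s$, $E\ge\omega(s)$ implies $|b(E)|\le s$.*

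*Proof.* In all cases take $\ell=\varphi''(b)/\varphi'''(b)$ and $E=\ell^2\varphi''(b)$. For the exponential kernel, $\psi_E(v)=e^v$. For softplus, $\ell\to1^+$, $E\sim e^b$, and
$$\psi_E''(v)=e^{\ell v}(1+e^b)^2(1+e^{b+\ell v})^{-2}.$$
The claims follow in these two cases.

For a regular kernel and $b=-s$, we have $\ell\sim s/p$ and $E\sim\omega(s)/p^2$. Every small $E$ is therefore attained. We take the least corresponding $s$ beyond a fixed large threshold, which gives the stated bounds on $|b(E)|$.

Now $\psi_E''(v)=\varphi''(\zeta)/\varphi''(s)$ with $\zeta=s-\ell v$, and property (i) follows. If $\operatorname{Re}v<3/2$, then $\operatorname{Re}\zeta\ge\max\{s/5,\ cs(1+|\operatorname{Re}v|)\}$. Integrating $\varphi'''/\varphi''$ along a circular arc and along $[s/5,s]$ yields
$$|\varphi''(\zeta)|\le C\varphi''(|\zeta|)\le C\omega(s/5)|\zeta|^{-2}\le C\omega(s)|\zeta|^{-2}.$$
This proves (ii). □

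**Definition 3.** A *$\nu$-local network* is a map $\mathcal F:\{0,1\}^{n_0}\to\{0,1\}^{n_0}$ in which each output depends on at most $\nu$ inputs and each input affects at most $\nu$ outputs.

## 3. A clock for the Newton iteration

The construction rests on one observation. If the step size is tiny and successive variables have very different curvatures, a Newton step approximately obeys $\Delta z_l=\langle\nabla U_l(z),\Delta z\rangle$, where $U_l$ depends only on earlier variables. We use such a recursion to turn slow uniform motion into the signal $(-1)^k$. That signal will in turn keep the Armijo step size tiny and constant. Repeated frequency multiplication also underlies Nesterov's Chebyshev–Rosenbrock functions [18].

Fix integers $K\ge2$ and $d\ge1$, and assume that $N=K^d$ is sufficiently large. Note that $K\le N$ and $d\le\log_2N$.

**Lemma 1.** *Let $\psi$ be a profile, $\theta\in[N^{-4},\pi]$ and $D\ge1$. There is a function $V(\zeta)=\sum_{j=1}^P\gamma_j\psi'(v_j(\zeta))$ on $\mathbb C=\mathbb R^2$, with complex $\gamma_j$, real affine $v_j$ and $P\le CKD\ln N$, whose real derivative satisfies*

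$$\Big|V'(e^{\mathrm ia})\big[e^{\mathrm i(a+\theta)}-e^{\mathrm ia}\big]-\big(e^{\mathrm iK(a+\theta)}-e^{\mathrm iKa}\big)\Big|\le N^{-D}\qquad(a\in\mathbb R).\tag{3.1}$$

*All coefficients are bounded by $N^{14}$. On the disc $|\zeta|\le1+3N^{-4}$, we have $v_j\le1/4$, and the first two derivatives of $V$ are bounded by $N^{14}$.*

*Proof.* Put $J=AK^2$, where $A\ge1$ is a constant. Define $\chi(\vartheta)=\psi''(J(\cos\vartheta-1))$ and
$$Z=\frac J{2\pi}\int_{-\pi}^{\pi}e^{\mathrm iK\vartheta}\chi(\vartheta)\big[\cos(\vartheta-\theta)-\cos\vartheta\big]\,d\vartheta.$$
Since $\chi$ is even,
$$-\operatorname{Re}Z=(1-\cos\theta)\frac J{2\pi}\int_{-\pi}^\pi\chi(\vartheta)\cos K\vartheta\cos\vartheta\,d\vartheta.$$
We have $\chi\ge1/2$ for $|\vartheta|\le cJ^{-1/2}$, and $0<\chi\le C(1+J\vartheta^2)^{-2}$ on $[-\pi,\pi]$. Moreover, $\cos K\vartheta\cos\vartheta\ge1-K^2\vartheta^2$. The last integral is thus at least $cJ^{-1/2}-CK^2J^{-3/2}$. For large $A$, this gives $|Z|\ge c\theta^2\ge2N^{-9}$.

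With $\vartheta_j=2\pi j/P$, set
$$v_j(\zeta)=J\big(\operatorname{Re}(e^{-\mathrm i\vartheta_j}\zeta)-1\big),\qquad\gamma_j=\frac{(e^{\mathrm iK\theta}-1)e^{\mathrm iK\vartheta_j}}{PZ}.$$
The derivative in (3.1) equals $e^{\mathrm iKa}(e^{\mathrm iK\theta}-1)Z_a/Z$, where $Z_a$ is the trapezoidal approximation of $Z$ with nodes $\vartheta_j-a$.

If a $2\pi$-periodic function is holomorphic and bounded by $H$ in $|\operatorname{Im}\vartheta|<\delta$, its mean over $P$ equally spaced nodes differs from its integral mean by at most $2H/(e^{\delta P}-1)$ [19]. Assumption 1 lets us take $\delta=J^{-1/2}$ and $H=CJ\le N^3$. The choice $P=\lceil\sqrt J(D+14)\ln N\rceil$ gives $|Z_a-Z|\le N^{-D-10}$, and hence (3.1). The remaining bounds follow from $J\le AN^2$ and (2.3). □

**Proposition 2.** *There are $q\le Cd$, $B\in[N^q,N^{Cd}]$, and points $\bar z(k)=(\bar z_0(k),\dots,\bar z_q(k))\in[-2,2]^{q+1}$, $0\le k\le N$, with $\bar z(0)=0$ and $\bar z_0(k)=k/N$, such that the following holds. Put $\mathcal Z_k=\{z:\|z-\bar z(k)\|\le N^{-4}\}$. For any profiles $\psi_1,\dots,\psi_q$, there are real functions*
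$$U_l(z)=\sum_{i\in I_l}\gamma_i\psi_l'(v_i(z)),\qquad1\le l\le q,$$
*with $v_i$ affine in $z_0,\dots,z_{l-1}$, which have these properties.*

(i) *$\sum_l|I_l|\le Cd^3K\ln K$, and all coefficients are bounded by $B$. On each $\mathcal Z_k$, $v_i\le1/4$ and the first two derivatives of $U_l$ are bounded by $N^{15}$.*

(ii) *Let $k_0<N$ and $\|z(0)\|\le1/B$. Suppose that, for every $k\le k_0$, $z(k)\in\mathcal Z_k$ and*
$$|\Delta z_0(k)-1/N|\le1/B,\qquad|\Delta z_l(k)-\langle\nabla U_l(z(k)),\Delta z(k)\rangle|\le1/B\quad(1\le l\le q).$$
*Then $z(k_0+1)\in\mathcal Z_{k_0+1}$.*

(iii) *There is an affine function $X$ with $X(\bar z(k))=(-1)^k$. If $K=2$, there are also affine functions $\pi_1,\pi_3$ such that $\pi_j(\bar z(k))$ is $1$ for $k\equiv j\pmod4$ and $0$ otherwise. Each involves at most two variables, with coefficients bounded by $1$.*

*Proof.* Let $r=2d+2$ and $\theta_j=\pi K^{j-r}$ for $0\le j\le r$. Then $N^{-4}\le\theta_0\le N^{-2}$. For an absolute integer $\kappa$ chosen below, put
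$$D=2r\kappa+4,\qquad\rho=N^{-(\kappa+1)D},\qquad B=\rho^{-2},\qquad q=D-1+2r.$$
By the *residual* of $U_l$ we mean $\max_k|\Delta\bar z_l-\langle\nabla U_l(\bar z),\Delta\bar z\rangle|$.

*Step 1: polynomials in $k$.* For $0\le l<D$, set $\bar z_l(k)=N^{-l-1}\binom k{l+1}$. For $1\le l<D$, write $a=z_{l-1}$ and $a'=z_0-(l-1)/N$. The identity $(k-l+1)\binom k{l-1}=l\binom kl$ gives
$$(l+1)\Delta z_l=a\,\Delta a'+a'\Delta a\quad\text{along }\bar z.$$
Define
$$Q(v)=\frac{\psi_l'(\rho v)+\psi_l'(-\rho v)}{\rho^2},\qquad U_l=\frac{Q(a+a')-Q(a-a')}{4(l+1)}.$$
For bounded $v$, we have $Q'(v)=2v+O(\rho)$ and $Q''(v)=O(1)$. The residual is therefore $O(\rho)$.

*Step 2: rotations.* Set
$$\zeta_0(z)=1+\sum_{j=1}^D\big(N(e^{\mathrm i\theta_0}-1)\big)^jz_{j-1}.$$
The $j$th coefficient has modulus at most $N^{-j}$. By the binomial theorem, $|\zeta_0(\bar z(k))-e^{\mathrm i\theta_0k}|\le N^{-D}$.

The remaining $2r$ variables are the real and imaginary parts of $\zeta_j-1$, $1\le j\le r$, with reference values given by $\zeta_j=e^{\mathrm i\theta_jk}$. For each such variable, let $U_l$ be the corresponding part of $V(\zeta_{j-1})$, where $V$ comes from Lemma 1 with $\psi=\psi_l$ and $\theta=\theta_{j-1}$. The residuals are at most $N^{15-D}$.

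Assertion (i) now follows. For (iii), take $X=\operatorname{Re}\zeta_r$, and let $\pi_1,\pi_3$ be $\frac14(1-X)\pm\frac12\operatorname{Im}\zeta_{r-1}$, respectively.

*Step 3: stability.* Let $e_l$ be the maximum of $|z_j(k)-\bar z_j(k)|$ over $j\le l$ and $k\le k_0+1$, and put $e_{-1}=0$. Subtract the recursions for $z_l$ and $\bar z_l$, apply the derivative bounds on $\mathcal Z_k$ for $k\le k_0$, and sum over at most $N$ steps. This gives
$$e_l\le N^\kappa\max\{e_{l-1},\rho\}\quad(l<D),\qquad e_l\le N^\kappa\max\{e_{l-1},N^{-D}\}\quad(l\ge D).$$
The exponent $\kappa$ can be taken absolute, because $q<N$ and the derivative bounds do not depend on $D$ or $\rho$. Hence $e_{D-1}\le N^{\kappa D}\rho=N^{-D}$ and $e_q\le N^{2r\kappa-D}=N^{-4}$. □

## 4. A minimax problem with a clock and a memory

We first express a $\nu$-local network $\mathcal F$ on at most $d$ bits through two banks of NOR gates. A NOR gate has value $1$ exactly when none of its inputs does.

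- Bank $\mathcal A$ holds each state bit and its negation.
- Bank $\mathcal B$ has one gate for each output and each assignment of the inputs on which that output depends. The gate is the NOR of the literals that the assignment makes false, so it detects the assignment.

The next value of a gate in $\mathcal A$ is the NOR of the gates in $\mathcal B$ whose assignments make it false. Updating $\mathcal B$ and then $\mathcal A$ therefore applies $\mathcal F$. There are at most $Cd$ gates, each with at most $C$ inputs and outputs.

Write $\operatorname{in}(g)$ for the inputs of gate $g$. Put $\pi_g=\pi_1$ on $\mathcal B$ and $\pi_g=\pi_3$ on $\mathcal A$. If $K>2$, there are no gates. The variables of the problem are $x=(u,z,y)$, with $u\in\mathbb R$, $z\in\mathbb R^{q+1}$, and one coordinate $y_g$ per gate.

**Main components.** The two main components are $1-u$ and $u-1$. Put $\bar c=\varphi'(1/2)-\varphi'(-1/2)\in(0,1)$ if $\varphi$ is regular, and $\bar c=0$ otherwise. Define
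$$G(u,t)=\bar cu+t+\varphi(1-u-t)+\varphi(u-1-t).$$
Let $t_*$ minimize $G(0,\cdot)$, and let $\bar h=(\bar h_u,\bar h_t)$ be the Newton direction of $G$ at $(0,t_*)$. At that point $\partial_tG=0$ and $\partial_uG<0$. Hence $\bar h_u>0$ and $\bar\lambda:=-\langle\nabla G(0,t_*),\bar h\rangle>0$.

**Auxiliary components.** Choose a large constant $M$, then a large constant $C_1$, and finally let $N$ be large. Put
$$\eta=B^{-C_1},\qquad E_l=\eta^{3l+7},\qquad\psi_l=\psi_{E_l}\qquad(0\le l\le q+2).$$
Let $\alpha$ be the power of $\beta$ in $(\beta\eta^3,\eta^3]$. Also put $E_*=2\psi_{q+1}''(1)M^{-8}\eta^2E_{q+1}$ and $\psi_*=\psi_{E_*}$.

The component *with argument $v(x)$ at level $E$* is $t_*+b(E)+\ell(E)v(x)$. Its contribution to $\Phi_1$ is
$$E\psi_E(a),\qquad a=v(x)-(t-t_*)/\ell(E).$$
Using Proposition 2 with the profiles $\psi_l$, we include the following components.

| Name | Argument | Level |
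|---|---|---|
| drive | $\eta\big(z_0-u/(N\alpha\bar h_u)\big)$ | $E_0$ |
| two anchors for each $1\le l\le q$ | $\pm\eta z_l$ | $E_l$ |
| a coupling for each $i\in I_l$ | $v_i(z)-2\eta^2\gamma_iz_l$ | $E_l$ |
| two erasers for each gate | $\pi_g(z)\pm\eta y_g$ | $E_{q+1}$ |
| a writer for each gate | $v_g:=y_g-M\sum_{g'\in\operatorname{in}(g)}y_{g'}-M^8(1-\pi_g(z))$ | $E_*$ |
| two walls | $B^3(\pm X(z)-1/\beta)$ | $E_{q+2}$ |

We round their nonzero coefficients to rationals, with error at most $\eta^{20}E_{q+2}$.

Finally, we add a common linear function $\langle\mathbf c,x\rangle$ to all components, where

$$|\mathbf c_u-\bar c|\le\eta,\qquad|\mathbf c_{z_l}|\le E_l,\qquad|\mathbf c_{y_g}|\le E_{q+1}.\tag{4.1}$$

After shifting $t$ by the same function, this simply adds $\langle\mathbf c,x\rangle$ to $\Phi_\tau$. We work in the shifted coordinate. Note that $m\le B$.

Fix an initial state $\xi$ of the network. At time $k$, the *source bank* is $\mathcal A$ if $k\equiv0,1\pmod4$, and $\mathcal B$ otherwise. The other bank is the *target bank*. The *correct value* of a source gate is its value for the state $\mathcal F^{\lfloor k/4\rfloor}(\xi)$.

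**Definition 4.** Put $\varepsilon_k=M^{-3/2}$ for even $k$ and $\varepsilon_k=2M^{-3/2}$ for odd $k$. A point $w$ is *$k$-admissible* if:

(a) $|u|+|t-t_*|\le N^2\alpha$ and $z\in\mathcal Z_k$;

(b) each source gate satisfies $|y_g|\le\varepsilon_k$ if its correct value is $0$, and $|y_g-1|\le1/4+\varepsilon_k$ if its correct value is $1$;

(c) each target gate satisfies $|y_g|\le M^2$ for even $k$, and $|y_g|\le M^{-3}$ for odd $k$.

Call a writer *open* if $k$ is odd and its gate is in the target bank. At a $k$-admissible point, open writers have $v_g\le CM^{-1/2}$, and all other writers have $v_g\le-M^8/2$. Inspection of the table then shows that every auxiliary component has $a\le9/8$. Thus (2.3) applies, and only a main component attains the maximum.

**Lemma 2.** *Let $w$ be $k$-admissible, let $h$ be the Newton direction of $\Phi_1$ at $w$, and let $\Delta$ denote the change under the step $\alpha h$. Write $\psi=\psi_{q+1}$. Up to errors $O(\sqrt\eta)$,*

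$$(h_u,h_t)=\bar h,\qquad\Delta z_0=1/N,\qquad\Delta z_l=\langle\nabla U_l(z),\Delta z\rangle,\tag{4.2}$$

$$\psi''(\pi_g)\Delta y_g+\psi'''(\pi_g)\,y_g\,\Delta\pi_g+\frac{\psi''(1)}{M^8}\sum_{g'}\psi_*''(v_{g'})\,\Delta v_{g'}\frac{\partial v_{g'}}{\partial y_g}=0.\tag{4.3}$$

*Moreover, $|\Delta a|\le B^C$ for every auxiliary component, with $C$ independent of $C_1$.*

*Proof.* Put $\Theta=1+\|(h_u,h_t,\Delta z,\Delta y)\|$. Let $\mathcal E$ stand for any quantity bounded by $\eta B^C\Theta$, with $C$ independent of $C_1$. Rounding changes the entries of the gradient and Hessian by less than $\eta^{10}E_{q+2}$, so it contributes only $\mathcal E$ to each equation below.

Consider the row of $\alpha(\nabla\Phi_1+\nabla^2\Phi_1h)=0$ for one variable, and let $\partial$ denote differentiation in that variable. An auxiliary component contributes

$$E\big[\alpha\psi_E'(a)+\psi_E''(a)\Delta a\big]\,\partial a.\tag{4.4}$$

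Here $|\Delta a|\le B^C\Theta$. Also $|\partial a|\le B^C$, except that $|\partial_ua|\le C/\alpha$ for the drive.

*Rows $u$ and $t$.* Divide by $\alpha$. Since $E_0/\alpha^2\le C\eta$, the terms (4.4) sum to $\mathcal E$. By (4.1) and (a), the rows become
$$\nabla G(0,t_*)+\nabla^2G(0,t_*)(h_u,h_t)^T=\mathcal E.$$

*Row $z_l$.* Divide by $\eta^2E_0$ if $l=0$, and by $2\eta^2E_l$ otherwise. Components at levels larger than $E_l$ do not involve $z_l$. Those at smaller levels contribute $\mathcal E$, because $E_{l+1}=\eta^3E_l$. The terms containing $\alpha\psi_E'$ or $\mathbf c$ also contribute $\mathcal E$.

For $l=0$, the drive gives $\Delta z_0-h_u/(N\bar h_u)+\mathcal E$. For $l\ge1$, the anchors give $\Delta z_l+\mathcal E$, and the couplings give
$$-\sum_{i\in I_l}\gamma_i\psi_l''(v_i)\Delta v_i+\mathcal E=-\langle\nabla U_l(z),\Delta z\rangle+\mathcal E.$$

*Row $y_g$.* Divide by $2\eta^2E_{q+1}$. Up to $\mathcal E$, the erasers give
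$$\frac1{2\eta}\sum_\pm\pm\psi''(\pi_g\pm\eta y_g)(\Delta\pi_g\pm\eta\Delta y_g).$$
By Taylor's formula, this equals the first two terms of (4.3) plus $\mathcal E$. The writers give the third term plus $\mathcal E$, by the choice of $E_*$.

Apart from the errors $\mathcal E$, these equations are block triangular in the order $(h_u,h_t),\Delta z_0,\dots,\Delta z_q,\Delta y$. The diagonal blocks are symmetric with eigenvalues at least $c$, and all entries are bounded by $N^C$. The inverse therefore has norm at most $N^{Cq}\le B^C$. It follows that $\Theta\le B^C(1+\eta B^C\Theta)$. For large $C_1$, we obtain $\Theta\le B^C$ and $|\mathcal E|\le\sqrt\eta$. □

**Lemma 3.** *In Lemma 2, suppose that $z+\Delta z\in\mathcal Z_{k+1}$. Then $y+\Delta y$ satisfies (b) and (c) at time $k+1$.*

*Proof.* Implied constants in this proof do not depend on $M$. Up to $O(N^{-4})$, the pair $(\pi_g,\Delta\pi_g)$ is $(0,0)$ for a source gate. For a target gate, it is $(0,1)$ if $k$ is even and $(1,-1)$ if $k$ is odd. Denote these exact pairs by $(\bar\pi_g,\Delta\bar\pi_g)$.

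We have $\Delta v_g=M^8\Delta\pi_g+O(M\|\Delta y\|)$. A writer that is not open has $\psi_*''(v_g)=O(M^{-16})$. Hence (4.3) gives

$$\psi''(\bar\pi_g)\Delta y_g+\psi'''(\bar\pi_g)\,y_g\,\Delta\bar\pi_g=\psi''(1)\sum_{g'\text{ open}}\psi_*''(v_{g'})\frac{\partial v_{g'}}{\partial y_g}+O\big(M^{-6}(1+\|\Delta y\|)\big).$$

This implies $\|\Delta y\|=O(M^2)$, so the error term is $O(M^{-4})$.

*Case 1: $k$ is even.* No writer is open. Source gates change by $O(M^{-4})$. Since $\psi''(0)=\psi'''(0)=1$, target gates satisfy $y_g+\Delta y_g=O(M^{-4})$. The source bank is thus preserved and the target bank is erased.

*Case 2: $k$ is odd.* A target gate occurs in no open writer except its own. By (c),
$$y_g+\Delta y_g=\psi_*''(v_g)+O(M^{-3}).$$
If all inputs of $g$ have correct value $0$, then $v_g=O(M^{-1/2})$, and the new value is $1+O(M^{-1/2})$. Otherwise $v_g\le-M/2$, and the new value is $O(M^{-2})$. So $g$ receives the NOR of its inputs with the accuracy required in (b).

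Source gates change by $O(M)$ and remain bounded by $M^2$. The two banks now exchange roles, so (c) holds as well. □

**Lemma 4.** *Suppose that $w$ is $k$-admissible and $w+\alpha h$ is $(k+1)$-admissible. Then the line search selects $\alpha$, and*

$$-\langle\nabla\Phi_1(w),h\rangle=\bar\lambda+O(\sqrt\eta),\qquad\Phi_1(w)-\Phi_1(w+\alpha h)=\alpha\big(\bar\lambda+O(\sqrt\eta)\big).\tag{4.5}$$

*Proof.* The inequalities $a\le9/8$ hold on the whole segment between the two points. There, the auxiliary components contribute at most $E_0B^C/\alpha^2\le\sqrt\eta$ to $h^T\nabla^2\Phi_1h$. By (4.2), the main components contribute $\bar\lambda+O(\sqrt\eta)$. Newton's equation and Taylor's formula give (4.5), so $\alpha$ satisfies (2.2).

At $w+(\alpha/\beta)h$, we have $|X|\ge2/\beta-1-O(N^{-4})$. One wall therefore has argument at least $cB^3$. Assumption 1 gives $|b(E_{q+2})|\le B\ell(E_{q+2})$, so $f\ge B^2$ at this point. Since $\Phi_1(w)\le C+m\varphi(0)\le CB$, inequality (2.1) shows that $\alpha/\beta$ fails (2.2). All larger steps fail by convexity. □

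## 5. Simulation and PSPACE-hardness

**Theorem 1.** *Let $\varphi$ satisfy Assumption 1, and fix $\sigma,\beta\in(0,1)$ and $\nu\ge1$. For all integers $K\ge2$ and $d\ge1$ with $N=K^d\ge C$, there is a problem (1.1) with rational affine components,*
$$n\le Cd,\qquad m\le Cd^3K\ln K,$$
*and a rational starting point, such that Algorithm 1 with $\tau=1$ has the following properties.*

(i) *For $0\le k\le N$, we have $f(x_k)-\inf f\ge c$ and $\Phi_1(w_k)-\inf\Phi_1\ge c$.*

(ii) *If $K=2$, any $\nu$-local network $\mathcal F$ on at most $d$ bits and any initial state $\xi$ may be prescribed. Designated coordinates of $x_{4j}$ are then within $1/3$ of $\mathcal F^j(\xi)$ whenever $4j\le N$.*

(iii) *Each datum has at most $C(d^3\ln K+\ln S)$ bits, where $S$ is the supremum of $|b(E)|$ over the levels $E\ge K^{-Cd^3}$.*

(iv) *If $\varphi$ is regular, then $f$ has bounded level sets, and (i) and (ii) also hold when the algorithm starts at the exact minimizer of $\Phi_2$.*

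*Proof.* Let $y^0$ hold the literals of $\xi$ in $\mathcal A$ and zeros in $\mathcal B$, and put $x^0=(0,0,y^0)$. Consider any $\mathbf c$ satisfying (4.1) and any $w_0$ within $\eta^4$ of $(x^0,t_*)$. This point is $0$-admissible.

Suppose that $k<N$, that $w_j$ is $j$-admissible for $j\le k$, and that all previous step sizes equal $\alpha$. Lemma 2 and Proposition 2(ii) place the $z$-part of $w_k+\alpha h_k$ in $\mathcal Z_{k+1}$. Each step changes $(u,t)$ by $O(\alpha)$, so (a) holds at this point. Lemma 3 gives (b) and (c), and Lemma 4 gives $\alpha_k=\alpha$. By induction, $w_k$ is $k$-admissible for all $k\le N$. This proves (ii).

For (i), note that $f(x_k)=1+O(\eta)$. Increasing $u$ raises no auxiliary argument, so $f(1,0,y^0)=\bar c+O(\eta)$. This gives the first inequality. Next, move the $(u,t)$-part of $w_k$ by a small fixed positive multiple of $\bar h$. Then $G$ decreases by a positive constant, while each $a$ increases by at most $1/8$. By (2.3), the auxiliary terms increase by at most $CmE_0$. This gives the second inequality.

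For (iii), the coefficients are bounded by $S\eta^{-4}$, and $\ln(1/E_{q+2})=O(d^3\ln K)$.

It remains to choose $\mathbf c$. If $\varphi$ is not regular, take $\mathbf c=0$. If it is regular, then $t_*=0$. The solution $t'$ of $\partial_t\Phi_2(x^0,t')=0$ does not depend on $\mathbf c$. By (2.4), $\varphi'(s/2)\le C\varphi'(s)$ for $s\le0$. Near $(x^0,0)$, each auxiliary component thus contributes at most $CE|\partial a|$ to a partial derivative of $\Phi_2$. In particular, $|t'|\le CmE_0\le\eta^6$.

Choose $\mathbf c$ so that $\nabla_x\Phi_2(x^0,t')=0$. The same bound and the definition of $\bar c$ give
$$|\mathbf c_u-\bar c|\le\eta^2,\qquad|\mathbf c_{z_l}|\le\eta B^CE_l,\qquad|\mathbf c_{y_g}|\le\eta B^CE_{q+1}.$$
So (4.1) holds, and $(x^0,t')$ minimizes $\Phi_2$.

Within distance $\eta^4$ of this point, the main components, drive, anchors and erasers give $\nabla^2\Phi_2\succeq c\eta^2E_{q+1}\mathbf I$. Rounding $\mathbf c$ with error $\eta^{20}E_{q+2}$ therefore moves the minimizer by less than $\eta^5$, so it remains an allowed starting point. Finally, $\Phi_2$ is coercive, since it is convex and has a nondegenerate minimizer. The inequality $\Phi_2(x,f(x))\le f(x)+2m\varphi(0)$, in the original coordinates, shows that $f$ is coercive too. □

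**Corollary 1.** *For each kernel in (1.3), Algorithm 1 can need more than $2^d$ iterations to reach a fixed accuracy on a problem with $O(d)$ variables, $O(d^3)$ components and $O(d^3)$-bit data. For fixed $d$, it can need $\Omega((m/\ln m)^d)$ iterations with $O(d)$ variables, at most $m$ components and $O(\ln m)$-bit data.*

*Proof.* Apply Theorem 1 and Proposition 1, first with $K=2$ and then with $K$ of order $m/\ln m$. □

**Theorem 2.** *Fix a kernel from (1.3), rational $\sigma,\beta\in(0,1)$, and $\tau=1$. Given a rational affine problem (1.1) and a rational starting point, each of the following questions about Algorithm 1 is PSPACE-hard. All inputs are written in binary.*

(i) *Given $k^*$ and $\bar f$, is $f(x_k)\le\bar f$ for some $k\le k^*$?*

(ii) *Given $k^*$, $\mu$ and $i$, does $i$ belong to the truncated index set $\{j:f(x_k)-f_j(x_k)\le\mu\}$ for some $k\le k^*$?*

(iii) *Given $\delta>0$, stop at the first $k$ with $\Phi_1(w_{k-1})-\Phi_1(w_k)\le\delta$. Does a given coordinate of the returned point exceed $1/2$?*

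*Proof.* Fix a one-tape Turing machine that decides a PSPACE-complete language in polynomial space, halts on its first cell, and then remains unchanged. Encode each tape cell, together with the head state if present, by a fixed number of bits. One machine step is then a $\nu$-local network with fixed $\nu$. For a suitable $T$ of polynomial bit length, a designated bit of $\mathcal F^T(\xi)$ records acceptance. Let $y_*$ be its coordinate in $\mathcal A$.

Apply Theorem 1 with $K=2$ and a polynomially bounded $d$ such that $N\ge4T+1$. The data can be computed in polynomial time. Indeed, $b(E)$ is found by bisection, $Z$ by the exponentially convergent trapezoidal rule, and all other data by elementary formulas.

For each question, add one component at level $E_{q+2}$ before choosing $\mathbf c$. Its argument has coefficients bounded by $B^C$. As long as that argument is at most $1$, the component contributes only $\mathcal E$ in Lemma 2, and the preceding proofs are unchanged.

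(i) Put $k^*=4T+1$ and use the argument
$$B^3\big(M^3(Nz_0-k^*)+y_*-\tfrac12\big).\tag{5.1}$$
It is negative at all iterates before time $k^*$. At the trial point $w_{4T}+\alpha h_{4T}$, it is negative if the machine rejects and at least $B^3/8$ if the machine accepts. As in Lemma 4, the last step size is $\alpha$ in the first case and at most $\beta\alpha$ in the second.

By (4.2), the larger main component at $x_k$ equals
$$1-(1-\bar c)\bar h_u\sum_{j<k}\alpha_j+O(N\alpha\sqrt\eta).$$
It is a lower bound for $f(x_k)$, with equality whenever all steps so far have size $\alpha$. Take for $\bar f$ an accurate rational approximation of
$$1-(1-\bar c)\bar h_u\alpha\big(k^*-\tfrac{1-\beta}2\big).$$
The answer is yes exactly when the machine rejects. PSPACE is closed under complement.

(ii) Put $k^*=4T$ and use the argument $M^3(Nz_0-k^*)+y_*-1$. It is below $-1$ before time $k^*$. At time $k^*$, it is within $1/3$ of $0$ if the machine accepts, and within $1/3$ of $-1$ otherwise. Take for $\mu$ an accurate rational approximation of $1-t_*-b(E_{q+2})+\ell(E_{q+2})/2$. The added component enters the truncated index set exactly when the machine accepts.

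(iii) Use (5.1) with $k^*=4T+1$ and with $y_*-\frac12$ replaced by $1$. By (4.5), each of the first $4T$ steps decreases $\Phi_1$ by $\alpha(\bar\lambda+O(\sqrt\eta))$. The next step has size at most $\beta\alpha$, so by convexity it decreases $\Phi_1$ by at most $\beta\alpha(\bar\lambda+O(\sqrt\eta))$.

For $\delta$ close to $(1+\beta)\alpha\bar\lambda/2$, the iteration therefore stops at time $4T+1$. The returned point lies between $w_{4T}$ and $w_{4T}+\alpha h_{4T}$. At both endpoints, $y_*$ is within $1/3$ of the acceptance bit. □

**Remark 1.** Theorem 1(i)–(iii) also holds for two common treatments of $t$, with $\bar c=0$ and $\mathbf c=0$.

The hyperbolic method in [1] resets $t=f(x)$ after each step. In that case take $t_*=1$. Then $\bar h_u=(1/2-\varphi'(-2))/(2\varphi''(-2))>0$, and the reset $t=1-u$ preserves admissibility.

The aggregate method applies Newton–Armijo to $\Psi(x)=\min_t\Phi_1(x,t)$. Its direction is the $x$-part of ours at the minimizing $t$, which is $t_*+O(|u|+mE_0)$, and the directional derivatives agree. Since $f\le\Psi\le\Phi_1$, the line search still accepts $\alpha$ and rejects $\alpha/\beta$.

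**Remark 2.** Ill-conditioned Newton systems are not the cause of these long runs. Use the coordinates $\eta\sqrt{E_l}\,z_l$ and $\eta\sqrt{E_{q+1}}\,y_g$. By (2.3) and the table in Section 4, the Hessian at each admissible point is then block diagonal up to $O(\sqrt\eta B^C)$. Its diagonal blocks have eigenvalues in $[c,C]$. The condition numbers along the first $N$ iterations are thus bounded by a constant.

## 6. Kernels with polynomial iteration bounds

The next bound adapts the standard analysis of self-concordant functions [8].

**Theorem 3.** *Let $\varphi$ be regular, and let the affine problem (1.1) have bounded level sets. Suppose that $|f_i(x)-t|\le R\tau$ for all $i$ on $\{\Phi_\tau\le\Phi_\tau(w_0)\}$, where $R\ge1$. For $\delta\in(0,1)$, Algorithm 1 reaches $\Phi_\tau-\min\Phi_\tau\le\delta\tau$ within*
$$C\Big(1+\frac{\Phi_\tau(w_0)-\min\Phi_\tau}{\tau\,\omega(R)}+\ln\frac1\delta\Big)$$
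*iterations.*

*Proof.* Take $\tau=1$. At an iterate $w$, put $s_i=f_i(x)-t$ and $\|e\|_w^2=e^T\nabla^2\Phi_1(w)e$. Regularity gives $(1+|s_i|)^2\varphi''(s_i)\ge c\,\omega(R)$. A displacement $e$ therefore changes $s_i$ by at most $C(1+|s_i|)\|e\|_w/\sqrt{\omega(R)}$.

Let $\varrho$ be a small constant multiple of $\sqrt{\omega(R)}$. By (2.4), each $\varphi''(s_i)$ changes by a factor of at most $2$ when $\|e\|_w\le\varrho$. For such $e$,

$$\tfrac14\|e\|_w^2\le\Phi_1(w+e)-\Phi_1(w)-\langle\nabla\Phi_1(w),e\rangle\le\|e\|_w^2.\tag{6.1}$$

Let $\lambda=\|h\|_w$, where $h$ is the Newton direction. By the upper bound in (6.1), every step size up to $\min\{1-\sigma,\varrho/\lambda\}$ satisfies (2.2). The iteration thus decreases $\Phi_1$ by at least $c\min\{\lambda^2,\varrho\lambda\}$.

If $\lambda<\varrho/4$, the lower bound in (6.1) places the minimizer inside the ball $\|e\|_w\le\varrho$ and gives $\Phi_1(w)-\min\Phi_1\le\lambda^2$. In every case, the decrease is at least
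$$c\min\{\omega(R),\ \Phi_1(w)-\min\Phi_1\}.$$
The stated bound follows. □

**Definition 5.** Algorithm 1 is *polynomial for $\varphi$* if the following holds for all rational affine problems with bounded level sets and all rational $\tau>0$ and $\delta\in(0,1)$. Started at the minimizer of $\Phi_{2\tau}$, it reaches $\Phi_\tau-\min\Phi_\tau\le\delta\tau$ in a number of iterations bounded by a fixed polynomial in the total encoding length $L$.

**Theorem 4.** *Let $\varphi$ be regular and fix $\sigma,\beta\in(0,1)$. Algorithm 1 is polynomial for $\varphi$ if and only if there is $a>0$ such that*

$$s^2\varphi''(s)\ge(\ln s)^{-a}\quad\text{for all large }s.\tag{6.2}$$

*Proof.* Suppose that (6.2) holds, and let $w_0$ minimize $\Phi_{2\tau}$. By (2.1) and (2.4),
$$\min f\le\min\Phi_\tau\le\Phi_\tau(w_0)\le\bar f:=\min f+3m\tau\varphi(0).$$
On the initial level set, (2.1) gives $f(x)\le\bar f$ and $f_1(x)+f_2(x)-\bar f\le t\le\bar f$. After $\bar f$ is rounded up to an integer, these inequalities define a rational polytope. Cramer's rule bounds its vertices, so $\ln R$ is polynomial in $L$. Theorem 3 gives a polynomial iteration bound.

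Suppose that (6.2) fails, and fix $d$. There are arbitrarily large $s$ with $\omega(s)\le(\ln s)^{-Cd^3}$, where $C$ is the constant in Theorem 1(iii). Put $K=\lfloor\ln s\rfloor$. Proposition 1 gives $S\le s$.

The problem in Theorem 1 then has $O(K\ln K)$ coefficients of $O(K)$ bits each, with constants depending on $d$. Its encoding length is at most $K^3$ for large $s$. From the minimizer of $\Phi_2$, it needs more than $K^d$ iterations to reach a fixed accuracy. Since $d$ is arbitrary, no polynomial bound exists. □

**Corollary 2.** *Algorithm 1 is not polynomial for the hyperbolic kernel. It is polynomial for*
$$\varphi_{\log}(s)=\frac{s+\sqrt{1+s^2}}2+\frac1{4\big(1+\ln\sqrt{1+s^2}\big)}.$$

*Proof.* The first claim follows from $\omega(s)\sim1/(2s)$. With $v=\sqrt{1+s^2}$,
$$\varphi_{\log}''(s)=\frac1{v^3}\Big(\frac12-\frac1{4v(1+\ln v)^2}\Big)+\frac{s^2(3+\ln v)}{4v^4(1+\ln v)^3}>0.$$
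For large $|s|$ in the sector $|\arg s|<3\pi/4$, analytic continuation gives
$$\omega(s)=\frac{3+\ln s}{4(1+\ln s)^3}+O(1/|s|).$$
Cauchy's estimates allow this expansion to be differentiated in a right half-plane. Hence $\varphi_{\log}$ is regular with $p=2$, and (6.2) holds with $a=3$. □

**Remark 3.** A component lying $\mu$ below $t$ has curvature weight $\varphi''(\mu/\tau)/\tau$. This weight appears in the Hessian truncation estimate of [1], where rapid decay is desirable. Theorem 4 shows the cost of such decay. For a regular kernel, $\varphi''(s)=O(s^{-2-\varepsilon})$ with any $\varepsilon>0$ rules out a polynomial bound for Algorithm 1.

## 7. Conclusion

On affine minimax problems, Newton's method with Armijo backtracking can run a clock and a Boolean memory within a single smoothing subproblem. For the hyperbolic, exponential and softplus kernels, predicting its progress is consequently PSPACE-hard, although the underlying problem is a linear program. The computation is carried by components far below the maximum. For regular kernels, condition (6.2) states exactly how much curvature such components must retain for the iteration to be polynomial, and a logarithmic correction of the hyperbolic kernel supplies it.

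The proofs rely on a fixed geometric grid of trial step sizes. We leave open whether a similar simulation is possible with Wolfe line searches, randomized trial steps or trust regions.
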